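\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\allowdisplaybreaks[1]

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\re}{Re}

\title{Proximal Point Residuals and the Sharp Growth\\ of the Constant in the Fefferman--Phong Decomposition}
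\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Newton methods can exploit a Lipschitz third derivative because a function that is bounded below has its third derivative controlled by its Hessian, as in a nonlinear least-squares problem. We determine how far this analogy goes. If $f:\bR^d\to\bR$ is bounded below and its third derivative is $L_T$-Lipschitz, we construct a residual map $F$ with $f-\inf f=\|F\|^2$ whose Jacobian has Lipschitz constant $\cO(\sqrt{L_T}\log(2+d))$. The map is built from a proximal point of $f$ and uses no derivative beyond the Hessian. We then show that the logarithm is necessary, even for quartic polynomials and with infinitely many residuals. This identifies the order of the constant in the sum-of-squares theorem of Fefferman and Phong, and shows that the theorem fails on Hilbert space. More generally, if the Hessian is $L_H$-Lipschitz and a slack $0\le\eta\le L_H^4/L_T^3$ is added to $f-\inf f$, the optimal constant is $\Theta(\sqrt{L_T}\log(2+\min\{d,\log(L_H^4/(L_T^3\eta))\}))$, uniformly in all parameters.
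\end{abstract}

\medskip

{\bf Keywords:} nonconvex optimization; proximal point; nonlinear least squares; sums of squares; triangular truncation.

\medskip

{\bf MSC Classification (2020):} 90C26, 26B35, 46G25, 47A30.

\section{Introduction}\label{sec:introduction}
Smoothness of the third derivative can speed up methods that never evaluate it. In convex optimization, the reason is that convexity bounds the third derivative in terms of the Hessian, a fact that underlies the methods of \citet{nesterov2021implementable,nesterov2021superfast}. Without convexity, \citet{carmon2017} used asymmetric steps along directions of negative curvature to find a point with gradient norm at most $\varepsilon$ in $\widetilde\cO(\varepsilon^{-5/3})$ first-order evaluations. Recently, \citet{hezhang2026} reached the dimension-free rate $\widetilde\cO(\varepsilon^{-4/3})$ by applying Newton steps to a proximal function. Their analysis rests on an alternative: either the Hessian of the proximal function varies little in its own local norm, or one of three trial points decreases the objective substantially. In effect, a lower bound on the objective takes over the role of convexity.

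There is a familiar class of nonconvex problems in which such control is built in. For a least-squares objective $f=\|F\|^2$, the second and third derivatives along $h$ at a zero of $F$ are $2\|DF\,h\|^2$ and $6\inner{DF\,h}{D^2F[h,h]}$. The cubic term is therefore bounded by the local norm of $h$ times $\Lip(DF)\|h\|^2$, up to a numerical factor. The same Lipschitz constant of the Jacobian governs the complexity of Gauss--Newton and prox-linear methods \citep{nesterov2007,drusvyatskiy2019}, and it has the units of $\sqrt{L_T}$, where $L_T$ is the Lipschitz constant of $\nabla^3f$. This suggests the following question. \emph{Is every objective in the class of \citet{hezhang2026} a least-squares objective whose Jacobian is $\cO(\sqrt{L_T})$-Lipschitz, with a constant that is dimension-free like their complexity bound?}

In a fixed dimension, the existence of a representation is a classical theorem of analysis. \citet{feffermanphong1978} showed that a nonnegative $C^{3,1}$ function is a finite sum of squares of $C^{1,1}$ functions; detailed proofs and refinements are due to \citet{guan1997}, \citet{tataru2002}, \citet{bony2005}, and \citet{lernermorimoto2007}. The class $C^{1,1}$ cannot be replaced by $C^2$ when $d\ge4$ \citep{bbcp2006}. Smoother decompositions exist under additional hypotheses \citep{korobenkosawyer2021}, and \citet{marteauferey2024} studied them as certificates for global optimization. The standard proof localizes the function by a partition of unity, removes one variable, and proceeds by induction on $d$. In this way \citet{macdonald2023} bounded the number of squares by $2^{d^2+d-1}$, with derivative bounds that depend on $d$ in an unspecified manner. We know of no published estimate for the growth of these derivative bounds, and of no example showing that they must grow.

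In this paper, we answer the question up to absolute constants. Write $f_{\inf}=\inf f$, and consider representations $f-f_{\inf}+\eta=\|F\|^2$, which certify the lower bound $f_{\inf}-\eta$. If $L_H$ is the Lipschitz constant of the Hessian and $0\le\eta\le L_H^4/L_T^3$, the smallest value of $\Lip(DF)$ that can be guaranteed is
\begin{equation*}
\Theta\Big(\sqrt{L_T}\,\log\Big(2+\min\Big\{d,\ \log\frac{L_H^4}{L_T^3\eta}\Big\}\Big)\Big);
\end{equation*}
see Theorems~\ref{thm:upper} and~\ref{thm:lower}. Thus the answer is negative: an exact representation costs a factor $\log d$, and a dimension-free one costs a factor $\log\log(1/\eta)$ as $\eta\to0$. For the upper bound, we replace the partition of unity and the induction by a single proximal subproblem whose regularization parameter is the square root of its own optimal value. For the lower bound, we construct a triangular trilinear form that has bounded corners but no completion of norm $o(\log d)$, and use it as the cubic part of a nonnegative quartic polynomial. The lower bound allows any number of residuals, including infinitely many.

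\section{Preliminaries}\label{sec:preliminaries}
Throughout, $f:\bR^d\to\bR$ satisfies $f_{\inf}>-\infty$. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and for the operator norm of a linear or multilinear map. For a symmetric trilinear form $T$, we write $T[w]$ for the matrix $T[w,\bullet,\bullet]$. The constants hidden in $\cO(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute, and logarithms are to base two. We work under the two assumptions of \citet{hezhang2026}.

\begin{assumption}\label{ass:hessian}
$\|\nabla^2f(x)-\nabla^2f(y)\|\le L_H\|x-y\|$ for all $x,y$, where $0<L_H\le\infty$. The value $L_H=\infty$ means that no condition is imposed.
\end{assumption}

\begin{assumption}\label{ass:third}
$\|\nabla^3f(x)-\nabla^3f(y)\|\le L_T\|x-y\|$ for all $x,y$, where $0<L_T<\infty$.
\end{assumption}

A \emph{residual map for $f$ with slack $\eta$} is a continuously differentiable map $F$ from $\bR^d$ to a real Hilbert space such that $f-f_{\inf}+\eta=\|F\|^2$. We denote by $\Lip(DF)$ the Lipschitz constant of its Jacobian in the operator norm. We always take a finite $\eta$ with $0\le\eta\le L_H^4/L_T^3$, and set
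\begin{equation}\label{eq:Lambda}
\kappa\coloneqq\frac{L_H^4}{L_T^3\eta}\in[1,\infty],\qquad \Lambda\coloneqq\log\big(2+\min\{d,\log\kappa\}\big)\ge1.
\end{equation}
We will use the chord inequality from Lemma~2.5 of \citet{hezhang2026}: under Assumption~\ref{ass:third}, for $0\le\tau\le1$,
\begin{equation}\label{eq:chord}
\|\nabla^2f((1-\tau)x+\tau y)-(1-\tau)\nabla^2f(x)-\tau\nabla^2f(y)\|\le\tfrac{L_T}{2}\tau(1-\tau)\|y-x\|^2.
\end{equation}

The first lemma states how a lower bound controls the third derivative. Its proof averages $f$ over an asymmetric pair of points. The same device appears in \citet{carmon2017} and in the three-point step of \citet{hezhang2026}, and similar one-dimensional inequalities are standard in proofs of the Fefferman--Phong theorem.

\begin{lemma}\label{lem:control}
Let $f\ge0$ have an $L$-Lipschitz third derivative with $0<L\le1$, and let $f(y)\le\mu^2$ with $\mu>0$. Then $\nabla^2f(y)\succeq-\sqrt L\mu I$. Moreover, $T=\nabla^3f(y)$, $B=(\nabla^2f(y)+2\mu I)^{1/2}$ and $\gamma=4\sqrt L$ satisfy
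\begin{equation}\label{eq:control}
|T[u,v,w]|\le\gamma\big(\|Bu\|\|v\|\|w\|+\|u\|\|Bv\|\|w\|+\|u\|\|v\|\|Bw\|\big)\quad\text{for all }u,v,w.
\end{equation}
\end{lemma}
\begin{proof}
Let $\|z\|=1$ and $a=\inner{\nabla^2f(y)z}{z}$. Averaging the Taylor bounds at $y\pm rz$ gives $0\le\mu^2+ar^2/2+Lr^4/24$. The choice $r^2=4\mu/\sqrt L$ yields $a\ge-\sqrt L\mu$. Hence $b=\|Bz\|$ satisfies $b^2\ge\max\{a,\mu\}$, and for every real $r$,
\begin{equation*}
0\le\tfrac13f(y+2rz)+\tfrac23f(y-rz)\le b^4+b^2r^2+\tfrac13T[z,z,z]r^3+\tfrac L4r^4.
\end{equation*}
Taking $r=\pm b/\sqrt L$ gives $|T[z,z,z]|\le7\sqrt L\,b$. By homogeneity, $|T[z,z,z]|\le7\sqrt L\|Bz\|\|z\|^2$ for all $z$. Now let $u,v,w$ be unit vectors and $z=\epsilon_1u+\epsilon_2v+\epsilon_3w$, with independent uniform signs $\epsilon_i$. Then $6T[u,v,w]=\bE\,\epsilon_1\epsilon_2\epsilon_3T[z,z,z]$, while $\|Bz\|\le\|Bu\|+\|Bv\|+\|Bw\|$ and $\bE\|z\|^2=3$. This proves \eqref{eq:control}.
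\end{proof}

The second lemma lets us divide a form satisfying \eqref{eq:control} by $B$, and it is the only source of a logarithm in the upper bound. We call a continuous nonincreasing function $\phi:[0,\infty)\to[0,1]$ a \emph{filter} if $\phi(0)=1$ and $\int_0^\infty\phi\le1$. The filters we need are $e^{-t}$, $(1+t)^{-2}$ and $(1+t)^{-3}$.

\begin{lemma}\label{lem:division}
Let $B\succeq\rho I$ be a symmetric $d\times d$ matrix with $\rho>0$, and let the trilinear form $T$ satisfy \eqref{eq:control} for some $\gamma>0$. Put $N=\min\{3d,\,1+\log\max\{1,\|T\|/(\gamma\rho)\}\}$. Then, for all filters $\phi_1,\phi_2,\phi_3$ and all unit vectors $u,v,w$,
\begin{equation*}
\Big|\int_0^\infty T[\phi_1(tB)u,\phi_2(tB)v,\phi_3(tB)w]\,\mathrm dt\Big|=\cO\big(\gamma\log(2N)\big).
\end{equation*}
\end{lemma}

This is a trilinear relative of the logarithmic bound for triangular truncation of matrices \citep{kwapien1970}. We prove it in Appendix~\ref{app:division} by the dyadic argument of Rademacher and Menshov.

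\paragraph{Organization.} Section~\ref{sec:upper} constructs the residual map and bounds its second derivative. Section~\ref{sec:lower} constructs the hard instance and proves the matching lower bound. Section~\ref{sec:conclusion} lists some open questions.

\section{The Proximal Point Residual}\label{sec:upper}
We first treat smooth, strictly positive, and suitably scaled functions. Until Theorem~\ref{thm:upper}, we assume that
\begin{equation}\label{eq:normalized}
f\in C^\infty,\qquad \inf f>0,\qquad \sup\|\nabla^4f\|\le L\coloneqq\sigma^2/\Lambda^2,\qquad \sup\|\nabla^3f\|^4\le\kappa L^3\inf f,
\end{equation}
and we look for $F$ with $\|F\|^2=f$. Here $\sigma\in(0,1]$ is an absolute constant to be fixed at the end. The implied constants in the lemmas of this section do not depend on $\sigma$.

\subsection{Design of the residual}
Given $x$ and $\mu>0$, consider the proximal function $\Phi(z)=f(z)+\mu\|z-x\|^2$. Since $\Phi(x)=f(x)$, expanding $\Phi$ around its minimizer writes $f(x)$ as the optimal value plus an approximately quadratic term. We choose $\mu$ so that the optimal value is itself the square of $\mu$.

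\begin{lemma}[Proximal point]\label{lem:prox}
Under \eqref{eq:normalized}, for every $x$ there is a unique pair $(\mu,y)$ with $\mu>0$ such that $y\in\argmin\Phi$ and $\Phi(y)=\mu^2$. This pair is a smooth function of $x$, and
\begin{equation}\label{eq:prox-bounds}
\inf f\le f(y)\le\mu^2,\qquad\|x-y\|^2\le\mu,\qquad\nabla^2\Phi(y)\succeq\mu I.
\end{equation}
\end{lemma}
\begin{proof}
The value $m(\mu)=\min\Phi$ is concave in $\mu>0$ and lies in $[\inf f,f(x)]$, and $m(\mu)/\mu$ is nonincreasing. Thus $m(\mu)/\mu^2$ decreases strictly and continuously from $\infty$ to $0$, which determines $\mu$. Every minimizer $y$ then satisfies \eqref{eq:prox-bounds}, where the last inequality uses Lemma~\ref{lem:control}. Two minimizers are at distance at most $2\sqrt\mu$. By Lemma~\ref{lem:control} and \eqref{eq:chord}, on the segment joining them we have $\nabla^2f\succeq-(\sqrt L+L/2)\mu I\succ-2\mu I$. So $\Phi$ is strictly convex on the segment, and the minimizers coincide.

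As $x$ ranges over a compact set, $(\mu,y)$ stays in a compact subset of $(0,\infty)\times\bR^d$. The defining conditions pass to limits, so uniqueness implies continuity. Finally, the pair solves
\begin{equation}\label{eq:system}
\nabla f(y)-2\mu(x-y)=0,\qquad f(y)+\mu\|x-y\|^2-\mu^2=0.
\end{equation}
At a solution, the Jacobian of this system in $(y,\mu)$ is block triangular, with invertible diagonal blocks $\nabla^2\Phi(y)$ and $\|x-y\|^2-2\mu$. The implicit function theorem gives smoothness.
\end{proof}

We define the following functions of $x$, where $t\ge0$:
\begin{equation*}
s=x-y,\qquad B=(\nabla^2f(y)+2\mu I)^{1/2},\qquad A_t=(I+tB)^{-1},\qquad z_t=A_t^2s.
\end{equation*}
If $f$ were quadratic, we would have $f(x)=\mu^2+\frac12\|Bs\|^2$. To account for the higher-order terms, we integrate along the curve $y+z_t$. It runs from $x$ to $y$ and removes the components of $s$ with the largest curvature first. Set
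\begin{equation}\label{eq:xi}
\xi\coloneqq2\int_0^\infty A_t^3\big(\nabla f(y+z_t)-\nabla f(y)-\nabla^2f(y)z_t\big)\,\mathrm dt.
\end{equation}
The integrand and each of its derivatives in $x$ are bounded by a multiple of $(1+t)^{-3}$, locally uniformly in $x$. Hence $\xi$ is smooth and may be differentiated under the integral sign.

\begin{lemma}[Completing the square]\label{lem:identity}
Under \eqref{eq:normalized}, we have $f(x)=\frac12\|Bs+\xi\|^2+\mu^2-\frac12\|\xi\|^2$.
\end{lemma}
\begin{proof}
Let $\Psi(z)=\Phi(y+z)-\mu^2-\frac12\|Bz\|^2$. Then $\Psi(0)=0$, and \eqref{eq:system} gives $\nabla\Psi(z)=\nabla f(y+z)-\nabla f(y)-\nabla^2f(y)z$. Since $z_0=s$, $z_t\to0$, and $\mathrm dz_t/\mathrm dt=-2A_t^3Bs$, we obtain
\begin{equation*}
f(x)-\mu^2-\tfrac12\|Bs\|^2=\Psi(s)=\int_0^\infty\inner{\nabla\Psi(z_t)}{2A_t^3Bs}\,\mathrm dt=\inner{Bs}{\xi}.\qedhere
\end{equation*}
\end{proof}

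We will show that $\|\xi\|\le\mu$ when $\sigma$ is small. The \emph{proximal point residual} is then
\begin{equation}\label{eq:F}
F(x)\coloneqq\Big(\frac{Bs+\xi}{\sqrt2},\ \sqrt{\mu^2-\tfrac12\|\xi\|^2}\Big)\in\bR^{d+1}.
\end{equation}
Its definition involves only values, gradients, and Hessians of $f$.

\subsection{Smoothness analysis}
Fix a point $x$ and a unit vector $h$. Primes denote derivatives along $h$ at this point. We also fix $\rho=\sqrt\mu$ and $T=\nabla^3f(y)$ at their values at $x$; these two quantities are never differentiated. For a scalar, vector, or matrix function $X$, put
\begin{equation*}
[X]\coloneqq\|X\|+\rho\|X'\|+\tfrac12\rho^2\|X''\|.
\end{equation*}
The product rule gives $[XY]\le[X][Y]$. By \eqref{eq:prox-bounds} and Lemma~\ref{lem:control}, we have $B\succeq\rho I$ and $\|s\|\le\rho$, and \eqref{eq:control} holds with $\gamma=4\sqrt L\le4\sigma$. Since $\rho^4\ge\inf f$, \eqref{eq:normalized} gives $\|T\|/(\gamma\rho)\le\kappa^{1/4}$. Thus $\log(2N)=\cO(\Lambda)$ in Lemma~\ref{lem:division}, and for all filters and vectors,
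\begin{equation}\label{eq:division}
\Big|\int_0^\infty T[\phi_1(tB)u,\phi_2(tB)v,\phi_3(tB)w]\,\mathrm dt\Big|=\cO(\sigma\|u\|\|v\|\|w\|).
\end{equation}

\begin{lemma}[Variation of the proximal point]\label{lem:y}
Under \eqref{eq:normalized}, we have $[\mu]=\cO(\rho^2)$, $\|By'\|\le6\rho$, $\|By''\|=\cO(1)$, and $[s]=\cO(\rho)$.
\end{lemma}
\begin{proof}
Differentiating \eqref{eq:system} gives
\begin{equation*}
(2\mu-\|s\|^2)\mu'=2\mu\inner{s}{h},\qquad B^2y'=2\mu h+2\mu's.
\end{equation*}
Hence $|\mu'|\le2\rho$ and $\|B^2y'\|\le6\rho^2$. It follows that $\|By'\|\le6\rho$, $\|y'\|\le6$, and $\|s'\|\le7$. Differentiating again and using $s''=-y''$, we get
\begin{align*}
(2\mu-\|s\|^2)\mu''&=2\mu'\inner{s}{h}+2\mu\inner{s'}{h}-2\mu'(\mu'-\inner{s}{s'}),\\
B^2y''&=2\mu''s+4\mu's'-T[y',y',\bullet].
\end{align*}
The first identity gives $\mu''=\cO(1)$. We pair the second with $B^{-1}u$ for a unit vector $u$. The first two terms contribute $\cO(1)$, and by \eqref{eq:control},
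\begin{equation*}
|T[y',y',B^{-1}u]|\le\gamma\big(\|y'\|^2+2\rho^{-1}\|By'\|\|y'\|\big)=\cO(1).
\end{equation*}
Therefore $\|By''\|=\cO(1)$ and $\|s''\|=\cO(1/\rho)$.
\end{proof}

\begin{lemma}[Variation of the local norm]\label{lem:B}
Under \eqref{eq:normalized}, we have $\|B'\|=\cO(1)$ and $\|B''\|=\cO(1/\rho)$.
\end{lemma}
\begin{proof}
The equation $BX+XB=Y$ has the unique solution $\cL(Y)=\int_0^\infty e^{-tB}Ye^{-tB}\,\mathrm dt$, and $\|\cL(Y)\|\le\|Y\|/(2\rho)$. We claim that
\begin{equation}\label{eq:lyapunov}
\|\cL(T[w])\|=\cO(\|Bw\|/\rho)\quad\text{for every }w.
\end{equation}
For unit vectors $u,v$, we have $\inner{\cL(T[w])u}{v}=\int_0^\infty T[e^{-tB}u,e^{-tB}v,w]\,\mathrm dt$. Write $w=e^{-tB}w+w_t$. By \eqref{eq:division}, the first part contributes $\cO(\|w\|)=\cO(\|Bw\|/\rho)$. For the second part, we use
\begin{equation*}
\|w_t\|\le t\|Bw\|,\qquad\|Bw_t\|\le\|Bw\|,\qquad\|Be^{-tB}\|\le1/t,\qquad\|e^{-tB}\|\le e^{-t\rho}.
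\end{equation*}
Together with \eqref{eq:control}, these bound the integrand by $3\gamma e^{-t\rho}\|Bw\|$, and \eqref{eq:lyapunov} follows. Now differentiate $B^2=\nabla^2f(y)+2\mu I$ twice:
\begin{equation*}
B'=\cL\big(T[y']+2\mu'I\big),\qquad B''=\cL\big(T[y'']+\nabla^4f(y)[y',y',\bullet,\bullet]+2\mu''I-2(B')^2\big).
\end{equation*}
Both estimates follow from \eqref{eq:lyapunov} and Lemma~\ref{lem:y}.
\end{proof}

\begin{lemma}[Variation of the correction]\label{lem:xi}
Under \eqref{eq:normalized}, we have $[\xi]=\cO(\sigma\rho^2)$.
\end{lemma}
\begin{proof}
Let $\alpha_t=(1+t\rho)^{-1}$, so that $\|A_t\|\le\alpha_t$, $\|BA_t\|\le1/t$, and $t\rho\alpha_t\le1$. We have $A_t'=-tA_tB'A_t$. For $m\in\{2,3\}$, the derivative $(A_t^m)'$ is therefore a signed sum of terms $tA_t^aB'A_t^b$ with $a+b=m+1$. Likewise, $(A_t^m)''$ is a signed sum of terms $tA_t^aB''A_t^b$ with $a+b=m+1$ and terms $t^2A_t^aB'A_t^bB'A_t^c$ with $a+b+c=m+2$. All exponents are positive. By Lemma~\ref{lem:B}, for $i=0,1,2$,
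\begin{equation}\label{eq:resolvent}
\|(A_t^m)^{(i)}\|=\cO(\omega_i\alpha_t^2\rho^{-i}),\qquad\|B(A_t^m)^{(i)}\|=\cO(\omega_i\alpha_tt^{-1}\rho^{-i}),
\end{equation}
where $\omega_0=1$ and $\omega_1=\omega_2=t\rho\alpha_t\le1$. In particular, $[A_t^3]=\cO(\alpha_t^2)$ and $[z_t]=\cO(\rho)$.

We separate the contribution of the fixed tensor $T$. With $y_\tau=y+\tau z_t$, write $\xi=\xi_0+\xi_1$, where
\begin{gather*}
\xi_0=\int_0^\infty A_t^3\,T[z_t,z_t,\bullet]\,\mathrm dt,\qquad\xi_1=2\int_0^\infty A_t^3K_tz_t\,\mathrm dt,\\
K_t=\int_0^1\big(\nabla^2f(y_\tau)-\nabla^2f(y)-\tau T[z_t]\big)\,\mathrm d\tau.
\end{gather*}
At the point $x$, Taylor's theorem gives $\|K_t\|\le L\rho^2$, and
\begin{align*}
K_t'&=\int_0^1(\nabla^3f(y_\tau)-T)[y_\tau']\,\mathrm d\tau,\\
K_t''&=\int_0^1\big((\nabla^3f(y_\tau)-T)[y_\tau'']+\nabla^4f(y_\tau)[y_\tau',y_\tau',\bullet,\bullet]-\nabla^4f(y)[y',y',\bullet,\bullet]\big)\,\mathrm d\tau.
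\end{align*}
Here $\|\nabla^3f(y_\tau)-T\|\le L\rho$, $\|y_\tau'\|=\cO(1)$, and $\|y_\tau''\|=\cO(1/\rho)$. Thus $[K_t]=\cO(L\rho^2)$. Since $\int_0^\infty\alpha_t^2\,\mathrm dt=1/\rho$, we obtain $[\xi_1]=\cO(L\rho^2)$.

It remains to bound $\xi_0$. For a fixed unit vector $u$ and $k\le2$, the quantity $\inner{\xi_0^{(k)}}{u}$ is a sum of a bounded number of terms
\begin{equation*}
\int_0^\infty T\big[(A_t^3)^{(i_1)}u,\ (A_t^2)^{(i_2)}s^{(j_2)},\ (A_t^2)^{(i_3)}s^{(j_3)}\big]\,\mathrm dt,\qquad i_1+i_2+i_3+j_2+j_3=k.
\end{equation*}
Recall that $\|s^{(j)}\|=\cO(\rho^{1-j})$. If $i_1=i_2=i_3=0$, the term is $\cO(\sigma\rho^{2-k})$ by \eqref{eq:division}. Otherwise $\omega_{i_1}\omega_{i_2}\omega_{i_3}\le t\rho\alpha_t$, and \eqref{eq:control} and \eqref{eq:resolvent} bound the integrand by
\begin{equation*}
\cO\big(\gamma\cdot t\rho\alpha_t\cdot\alpha_t^5t^{-1}\cdot\rho^{2-k}\big)=\cO\big(\gamma\rho^{3-k}\alpha_t^6\big).
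\end{equation*}
Its integral is $\cO(\gamma\rho^{2-k})$. As $L\le\sigma$ and $\gamma\le4\sigma$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:hessian} and~\ref{ass:third}, the function $f$ has a residual map $F:\bR^d\to\bR^{d+1}$ with slack $\eta$ such that
\begin{equation*}
\Lip(DF)=\cO\big(\sqrt{L_T}\,\log(2+\min\{d,\log\kappa\})\big).
\end{equation*}
In particular, Assumption~\ref{ass:third} alone gives $f-f_{\inf}=\|F\|^2$ with $\Lip(DF)=\cO(\sqrt{L_T}\log(2+d))$.
\end{theorem}
\begin{proof}
Suppose first that \eqref{eq:normalized} holds. By Lemma~\ref{lem:xi}, we can fix the absolute constant $\sigma$ so that $\|\xi\|\le\mu$ everywhere. Then \eqref{eq:F} defines a smooth map, and $\|F\|^2=f$ by Lemma~\ref{lem:identity}. Lemmas~\ref{lem:y}--\ref{lem:xi} give
\begin{equation*}
\|(Bs+\xi)''\|=\|B''s+2B's'-By''+\xi''\|=\cO(1).
\end{equation*}
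The function $q=\mu^2-\frac12\|\xi\|^2$ satisfies $q\ge\rho^4/2$ and $[q]=\cO(\rho^4)$, so
\begin{equation*}
(\sqrt q)''=\tfrac12q^{-1/2}q''-\tfrac14q^{-3/2}(q')^2=\cO(1).
\end{equation*}
Thus $\|D^2F(x)[h,h]\|=\cO(1)$ for all $x$ and all unit $h$, and polarization gives $\Lip(DF)=\cO(1)$.

For a general $f$, put $\theta=L/L_T$ and $g=\theta(f-f_{\inf}+\eta)$. Let $g_j$ be $1/j$ plus the convolution of $g$ with a smooth probability density supported in the ball of radius $1/j$. Then $g_j\ge\theta\eta+1/j$, $\|\nabla^4g_j\|\le L$, and $\|\nabla^3g_j\|\le\theta L_H$. When $\kappa<\infty$, we have $(\theta L_H)^4=\kappa L^3\theta\eta$. Hence $g_j$ satisfies \eqref{eq:normalized}, and $g_j=\|F_j\|^2$ with $\Lip(DF_j)=\cO(1)$. Since $g_j\to g$ locally uniformly, the maps $F_j$ are locally uniformly bounded, and by Taylor's theorem so are their Jacobians. By the Arzel\`a--Ascoli theorem, a subsequence converges in $C^1$ on compact sets to a map $F_\infty$ with $\|F_\infty\|^2=g$ and $\Lip(DF_\infty)=\cO(1)$. We take $F=\theta^{-1/2}F_\infty$ and note that $\theta^{-1/2}=\sqrt{L_T}\Lambda/\sigma$.
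\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}
We now show that no residual map does better than Theorem~\ref{thm:upper} in the worst case. The idea is as follows. Let $u$ and $v$ be directions in which $f$ has very different curvatures, that of $u$ being the larger. Near a zero of $F$, the mixed third derivative of $f$ in the directions $w,u,v$, with $w$ a flat direction, essentially prescribes $\inner{DF\,u}{D^2F[w,v]}$. It leaves the term with $u$ and $v$ exchanged free. A residual map must therefore complete a prescribed triangular part of a trilinear form.

Nonnegativity of $f$, in contrast, only requires the rectangular corners of that triangle to be bounded. For matrices, bounded corners guarantee a bounded completion, by the distance formula of \citet{arveson1975}. We construct a trilinear form for which this fails by a full logarithm.

\subsection{Design of the hard instance}
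We use complex coordinates and identify $\bC^m$ with $\bR^{2m}$. The Kronecker product $X\otimes X'$ of two trilinear forms is the trilinear form on the tensor products of the corresponding spaces. If $X$ has nonnegative coefficients, then
\begin{equation}\label{eq:multiplicative}
\|X\otimes X'\|\le\|X\|\|X'\|,
\end{equation}
because, in block notation, $|\sum X_{kij}X'[w_k,u_i,v_j]|\le\|X'\|\sum X_{kij}\|w_k\|\|u_i\|\|v_j\|$. This fact is known in quantum information theory \citep{zhu2010}.

On $\bC^2\times\bC^4\times\bC^4$, define
\begin{equation*}
W[w,u,v]=\tfrac{\sqrt3}{2}\Big(w_0\sum_{i=0}^3u_iv_i+w_1(u_1v_0+u_3v_2)\Big),\qquad Y[w,u,v]=w_1u_2v_1.
\end{equation*}
We call $\lfloor i/2\rfloor\in\{0,1\}$ the \emph{digit} of the index $i\in\{0,1,2,3\}$. The form $W$ couples coordinates of $u$ and $v$ with equal digits; on each digit it is a copy of the W-tensor of \citet{dur2000}. The form $Y$ couples digit $1$ of $u$ with digit $0$ of $v$. At the unit vectors
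\begin{equation}\label{eq:test}
w^\circ=\tfrac1{\sqrt3}(\sqrt2,1),\qquad u^\circ=\tfrac1{\sqrt6}(1,\sqrt2,1,\sqrt2),\qquad v^\circ=\tfrac1{\sqrt6}(\sqrt2,1,\sqrt2,1),
\end{equation}
the forms $W$ and $Y$ take the values $1$ and $c_*\coloneqq1/(6\sqrt3)$, respectively.

\begin{lemma}\label{lem:gadget}
For $0\le\delta\le1$, we have $1+c_*\delta\le\|W+\delta Y\|\le1+c_*\delta+\cO(\delta^2)$. If $u$, or $v$, is restricted to the coordinates with one prescribed digit, the norm of the restricted form is at most $\sqrt{1+\delta^2}$.
\end{lemma}
\begin{proof}
The lower bound follows from \eqref{eq:test}. For the upper bound, it suffices to consider real nonnegative vectors. For fixed $w$, reversing the order of the coordinates of $u$ turns $W+\delta Y$ into a symmetric bilinear form with nonnegative coefficients. Its norm is the maximum, over nonnegative unit vectors $v$, of
\begin{equation*}
\sqrt3\,w_0(v_0v_3+v_1v_2)+w_1(\sqrt3\,v_0v_2+\delta v_1^2).
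\end{equation*}
Write $(v_0,v_2)=\sqrt m(\cos\phi,\sin\phi)$ and $(v_3,v_1)=\sqrt{1-m}(\cos\psi,\sin\psi)$, with $(m,\phi,\psi)$ in the box $[0,1]\times[0,\pi/2]^2$. Maximizing over $w$ gives $\|W+\delta Y\|^2\le\max(G_0+\delta G_1)+\delta^2$, where
\begin{align*}
G_0&=1-\tfrac94(m-\tfrac23)^2-3m(1-m)\sin^2(\phi-\psi)-\tfrac34m^2\cos^22\phi,\\
G_1&=\sqrt3\,m(1-m)\sin2\phi\,\sin^2\psi.
\end{align*}
On the box, $G_0$ has the unique maximizer $(2/3,\pi/4,\pi/4)$. At this point $G_0=1$, the Hessian of $G_0$ is negative definite, and $G_1=2c_*$. If $r$ is the distance to this point, compactness gives $G_0\le1-c_1r^2$ and $G_1\le2c_*+c_2r$ for absolute constants $c_1,c_2>0$. Hence $G_0+\delta G_1\le1+2c_*\delta+c_2^2\delta^2/(4c_1)$, which proves the upper bound. In particular, $\|W\|=1$.

If $v$ is supported on one digit, the vectors $W[w,\bullet,v]$ and $Y[w,\bullet,v]$ have disjoint supports. Since $\|W\|=\|Y\|=1$, the last claim follows. The argument for $u$ is the same.
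\end{proof}

Thus, after normalization, adding $\delta Y$ to $W$ loses only $\cO(\delta^2)$ at the vectors \eqref{eq:test}, but it shrinks the restrictions to one digit to first order in $\delta$. We exploit the difference with a sequence that is square summable but not summable. For $n\ge1$, define
\begin{equation*}
\delta_r=r^{-2/3},\qquad X_r=\frac{W+\delta_rY}{\|W+\delta_rY\|},\qquad\Gamma_\ell=W^{\otimes(\ell-1)}\otimes Y\otimes X_1\otimes\cdots\otimes X_{n-\ell},\qquad\Gamma=\sum_{\ell=1}^n\Gamma_\ell.
\end{equation*}
The form $\Gamma$ acts on $\bC^{2^n}\times\bC^{4^n}\times\bC^{4^n}$. A coordinate $(i_1,\ldots,i_n)$ of $\bC^{4^n}$ has the \emph{position} $\sum_\ell2^{n-\ell}\lfloor i_\ell/2\rfloor\in\{0,\ldots,2^n-1\}$, whose binary digits we number from the most significant one. We write $u^{[p]}$ for the part of $u$ at position $p$.

\begin{lemma}[Bounded corners]\label{lem:corners}
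We have $\Gamma[w,u^{[p]},v^{[q]}]=0$ whenever $p\le q$. Moreover, there is an absolute constant $K_0$ such that
\begin{equation}\label{eq:corner}
|\Gamma[w,u,v]|\le K_0\|w\|\|u\|\|v\|
\end{equation}
whenever, for some position $p_0$, the vector $u$ is supported on positions $\ge p_0$ and $v$ on positions $\le p_0$.
\end{lemma}
\begin{proof}
The term $\Gamma_\ell[w,u^{[p]},v^{[q]}]$ vanishes unless $p$ and $q$ first differ in digit $\ell$, with $p$ having the digit $1$ there. This proves the first claim.

For $m\le n$, let $u^m$ be the part of $u$ at the positions that first differ from $p_0$ in digit $m$, and let $u^{n+1}=u^{[p_0]}$. Define $v^m$ likewise. If $m\le n$, then $u^m\ne0$ requires digit $m$ of $p_0$ to be $0$, whereas $v^m\ne0$ requires it to be $1$. Together with the first claim, this gives $\Gamma[w,u^m,v^m]=0$ for all $m\le n+1$.

Now let $k=|m-m'|\ge1$ and $\ell=\min\{m,m'\}$. Only $\Gamma_\ell$ contributes to $\Gamma[w,u^m,v^{m'}]$. In one of the two vectors, the digits $\ell+1,\ldots,\ell+k-1$ are those of $p_0$, so each of the factors $X_1,\ldots,X_{k-1}$ may be restricted to one digit. By \eqref{eq:multiplicative} and Lemma~\ref{lem:gadget},
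\begin{equation*}
|\Gamma[w,u^m,v^{m'}]|\le\pi_k\|w\|\|u^m\|\|v^{m'}\|,\qquad\pi_k\coloneqq\prod_{r<k}\frac{\sqrt{1+\delta_r^2}}{1+c_*\delta_r}\le\exp\Big(\sum_{r<k}(\delta_r^2-c_*\delta_r)\Big).
\end{equation*}
Since $\pi_k=\cO(\exp(-c_*k^{1/3}))$, the constant $K_0=2\sum_{k\ge1}\pi_k$ is finite. Summing over $m,m'$ and applying the Cauchy--Schwarz inequality for each value of $m-m'$ gives \eqref{eq:corner}.
\end{proof}

\begin{lemma}[Large completions]\label{lem:completion}
Let $S$ be a real-valued, real-trilinear form and let $\epsilon\ge0$. Suppose that
\begin{equation*}
|(\re\Gamma-S)[w,u^{[p]},v^{[q]}]|\le\epsilon\|w\|\|u^{[p]}\|\|v^{[q]}\|\quad\text{for all }w,u,v\text{ and all }p\ge q.
\end{equation*}
Then $\|S\|+2^n\epsilon=\Omega(n)$.
\end{lemma}
\begin{proof}
Let $\zeta_1,\zeta_2,z_1,\ldots,z_n$ be independent and uniform on the complex unit circle. Define random unit vectors by
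\begin{equation*}
\hat w_k=\zeta_1\prod_\ell z_\ell^{k_\ell}w^\circ_{k_\ell},\qquad\hat u_i=\zeta_2\prod_\ell z_\ell^{-i_\ell}u^\circ_{i_\ell},\qquad\hat v_j=\overline{\zeta_1\zeta_2}\prod_\ell z_\ell^{j_\ell}v^\circ_{j_\ell}.
\end{equation*}
Every monomial $w_ku_iv_j$ of $W$ and $Y$ has $i=j+k$, so the phases cancel in $\Gamma$. Lemma~\ref{lem:gadget} and $\sum_r\delta_r^2<\infty$ give
\begin{equation}\label{eq:large}
\Gamma[\hat w,\hat u,\hat v]=\sum_{\ell=1}^nc_*\prod_{r\le n-\ell}\frac{1+c_*\delta_r}{\|W+\delta_rY\|}=\Omega(n).
\end{equation}
The form $E=\re\Gamma-S$ is a linear combination of monomials $w_ku_iv_j$ in which some of the factors are conjugated. At $(\hat w,\hat u,\hat v)$, averaging over $\zeta_1,\zeta_2$ removes a monomial unless all or none of its factors are conjugated. Averaging over the $z_\ell$ then removes it unless $i_\ell=j_\ell+k_\ell$ for every $\ell$, in which case the position of $i$ is at least that of $j$. Consequently,
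\begin{equation*}
|\bE\,E[\hat w,\hat u,\hat v]|=\Big|\sum_{p\ge q}\bE\,E[\hat w,\hat u^{[p]},\hat v^{[q]}]\Big|\le\epsilon\sum_{p,q}\|\hat u^{[p]}\|\|\hat v^{[q]}\|\le2^n\epsilon.
\end{equation*}
Since $|S[\hat w,\hat u,\hat v]|\le\|S\|$, the claim follows from \eqref{eq:large}.
\end{proof}

We now assign widely separated curvatures to the positions. In the rest of this section, $y=(u,v)$ and $x=(w,y)\in\bR^{d_n}$, where $d_n=2(2^n+2\cdot4^n)$. We identify $u$ with $(u,0)$ and $v$ with $(0,v)$. Put $R=4^n$ and $K=5K_0$. Let $B$ be the diagonal matrix that multiplies $u^{[p]}$ by $R^{2p+2}$ and $v^{[q]}$ by $R^{2q+1}$. The hard instance is the quartic polynomial
\begin{equation}\label{eq:P}
P_n(w,y)\coloneqq\|By\|^2+\frac2K\re\Gamma[w,Bu,v]+\|w\|^2\|y\|^2.
\end{equation}

\subsection{Lower bound analysis}

\begin{lemma}[Nonnegativity]\label{lem:nonnegative}
We have $|\Gamma[w,Bu,v]|\le K\|w\|\|By\|\|y\|$. Consequently,
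\begin{equation*}
0\le P_n(w,y)\le(\|By\|+\|w\|\|y\|)^2.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\|w\|=\|y\|=1$ and $\tau=\|By\|$. Write $u=u^++u^-$ and $v=v^++v^-$, where the superscript $+$ selects the eigenvalues of $B$ that exceed $\tau$. If $p$ occurs in $u^+$ and $q$ occurs in $v^-$, then $R^{2q+1}\le\tau<R^{2p+2}$, so $q\le p$. By \eqref{eq:corner}, $|\Gamma[w,Bu^+,v^-]|\le K_0\tau$.

The two claims of Lemma~\ref{lem:corners} together show that \eqref{eq:corner} also holds whenever one of $u,v$ is supported on a single position. Using $\|v^{[q]}\|\le\tau R^{-2q-1}$, we obtain
\begin{align*}
|\Gamma[w,Bu^+,v^+]|&\le K_0\tau\sum_{q:\,R^{2q+1}>\tau}\tau R^{-2q-1}\le2K_0\tau,\\
|\Gamma[w,Bu^-,v]|&\le K_0\sum_{p:\,R^{2p+2}\le\tau}R^{2p+2}\le2K_0\tau.
\end{align*}
The three bounds add up to $K\tau$.
\end{proof}

\begin{lemma}[Residual maps of the hard instance]\label{lem:hard}
Let $0\le\eta\le1$. Let $F$ be a Hilbert-space-valued $C^1$ map on an open convex set containing $\mathcal C=\{\|w\|\le R,\ \|y\|\le1\}$, and suppose that $\|F\|^2=P_n+\eta$ on $\mathcal C$. Then $2+\Lip(DF)=\Omega(n)$.
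\end{lemma}
\begin{proof}
Put $\beta=2+\Lip(DF)$. We may assume $\beta\le R$, since otherwise there is nothing to prove. The partial Jacobian $J(w)=D_yF(w,0)$ is $\beta$-Lipschitz on the ball $\|w\|\le R$. For $w$ in this ball and $\|y\|=1$, we have $\|F(w,0)\|\le1$, and hence
\begin{equation*}
\|F(w,y)-J(w)y\|\le1+\tfrac12\Lip(DF),\qquad\big|\|F(w,y)\|-\sqrt{P_n(w,y)}\big|\le1.
\end{equation*}
Since $P_n$ is a quadratic form in $y$, it follows that $|\|J(w)y\|-\sqrt{P_n(w,y)}|\le\beta\|y\|$ for all $y$. By Lemma~\ref{lem:nonnegative} and $B\succeq RI$, we also have $\sqrt{P_n(w,y)}\le2\|By\|$. Therefore
\begin{equation}\label{eq:J}
\|J(w)y\|\le3\|By\|,\qquad\big|\|J(w)y\|^2-P_n(w,y)\big|\le5\beta\|y\|\|By\|.
\end{equation}
Rademacher's theorem holds for maps into Hilbert spaces, so $J$ is differentiable almost everywhere. Let $\bE_w$ denote the average over the ball, and define the real-trilinear form
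\begin{equation*}
S[h,u,v]\coloneqq\bE_w\inner{J(w)B^{-1}u}{DJ(w)[h]\,v}.
\end{equation*}
By \eqref{eq:J}, $\|S\|\le3\beta$. We show that $KS$ is an approximate completion of $\re\Gamma$.

Let $u$ and $v$ be unit vectors at positions $p\ge q$, respectively, and let $\lambda=R^{2p+2}$. The vectors $y=(u,\pm v)$ satisfy $\|y\|\|By\|\le2\lambda$. Applying \eqref{eq:J} to both and subtracting shows that
\begin{equation*}
g(w)\coloneqq\lambda^{-1}\inner{J(w)u}{J(w)v}-K^{-1}\re\Gamma[w,u,v]
\end{equation*}
satisfies $|g|\le5\beta$ on the ball. The function $g$ is Lipschitz there, and the ball has real dimension $2^{n+1}$. For a unit vector $h$, the divergence theorem thus gives $|\bE_wDg(w)[h]|\le5\beta\,2^{n+1}/R$. On the other hand,
\begin{equation*}
\bE_wDg(w)[h]=S[h,u,v]-K^{-1}\re\Gamma[h,u,v]+\lambda^{-1}\bE_w\inner{DJ(w)[h]\,u}{J(w)v},
\end{equation*}
and the last term is at most $3\beta R^{2q+1}/\lambda\le3\beta/R$ in absolute value. Since $R=4^n$, we conclude that
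\begin{equation*}
|(\re\Gamma-KS)[h,u,v]|\le13K\beta\,2^{-n}.
\end{equation*}
Lemma~\ref{lem:completion}, applied to $KS$, yields $16K\beta=\Omega(n)$.
\end{proof}

\begin{theorem}\label{thm:lower}
For all $d\ge1$, $L_H$, $L_T$, and $0\le\eta\le L_H^4/L_T^3$, there is a smooth function $f\ge0$ on $\bR^d$ that satisfies Assumptions~\ref{ass:hessian} and~\ref{ass:third} and for which every residual map with slack $\eta$, into any Hilbert space, has
\begin{equation*}
\Lip(DF)=\Omega\big(\sqrt{L_T}\,\log(2+\min\{d,\log\kappa\})\big).
\end{equation*}
\end{theorem}
\begin{proof}
If $L_H=\infty$, we replace it by a finite value for which $\log\kappa\ge d$. Let $Q=\|B\|=R^{2^{n+1}}$. The polynomial $\widetilde P_n(x)=Q^{-4}P_n(Qx)$ is given by \eqref{eq:P} with $B/Q$ in place of $B$. By Lemma~\ref{lem:nonnegative}, each of its three homogeneous parts is bounded by $2$ on the unit ball. By polarization, all its derivatives have norm $\cO(1)$ on the ball of radius $3$. Fix a smooth function $\chi:\bR\to[0,1]$ that equals $1$ on $[0,4]$ and $0$ on $[9,\infty)$, and set
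\begin{equation*}
f_n(x)=\chi(\|x/Q\|^2)\,Q^4\widetilde P_n(x/Q).
\end{equation*}
Then $\inf f_n=0$ and $f_n=P_n$ on $\mathcal C$. Moreover, $\|\nabla^3f_n\|\le C_1Q$ and $\|\nabla^4f_n\|\le C_1$ everywhere, for an absolute constant $C_1\ge1$.

Suppose that $d\ge d_n$ and $\kappa\ge C_1Q^4$. We regard $f_n$ as a function of the first $d_n$ coordinates of $\bR^d$ and define
\begin{equation*}
f(x)=af_n(x/b),\qquad b=\frac{L_H}{L_TQ},\qquad a=\frac{L_Tb^4}{C_1}.
\end{equation*}
This function satisfies both assumptions, and $\eta/a=C_1Q^4/\kappa\le1$. If $F$ is a residual map for $f$ with slack $\eta$, then $a^{-1/2}F(b\,\cdot)$ is one for $f_n$ with slack $\eta/a$. Since $a^{-1/2}b^2=\sqrt{C_1/L_T}$, Lemma~\ref{lem:hard} gives
\begin{equation*}
2+\sqrt{C_1/L_T}\,\Lip(DF)=\Omega(n).
\end{equation*}
Both $d_n$ and $\log(C_1Q^4)=\log C_1+16n2^n$ are $\cO(4^n)$. We can therefore take $n\ge\Lambda/2-\cO(1)$, which proves the theorem when $\Lambda$ exceeds an absolute constant.

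For the remaining values of $\Lambda$, it suffices to prove the bound $\Omega(\sqrt{L_T})$. Take $f(x)=a(1+\cos(x_1/b))$ with $b=L_H/L_T$ and $a=L_Tb^4\ge\eta$. Both assumptions hold. With $e_1$ the first coordinate vector, every residual map satisfies
\begin{equation*}
\pi^2b^2\Lip(DF)\ge\|2F(0)-F(\pi be_1)-F(-\pi be_1)\|\ge2\big(\sqrt{2a+\eta}-\sqrt\eta\big)\ge\sqrt a.
\end{equation*}
Hence $\Lip(DF)\ge\sqrt{L_T}/\pi^2$.
\end{proof}

\begin{corollary}\label{cor:hilbert}
There is a continuous nonnegative polynomial of degree four on $\ell_2$ that cannot be written as $\|F\|^2$ on any neighborhood of the origin, for any Hilbert-space-valued map $F$ with a Lipschitz derivative.
\end{corollary}
\begin{proof}
On the Hilbert sum $\bigoplus_n\bR^{d_n}$, let $P(x)=\sum_n\widetilde P_n(x^n)$. The uniform bounds on the homogeneous parts of $\widetilde P_n$ make $P$ a continuous polynomial, and $P\ge0$. Suppose that $P=\|F\|^2$ on a ball around the origin. On the $n$th summand, the map $x\mapsto Q^2F(x/Q)$ has squared norm $P_n$, and its Jacobian is $\Lip(DF)$-Lipschitz. Since $R/Q\to0$, its domain contains $\mathcal C$ for large $n$. Lemma~\ref{lem:hard} then forces $\Lip(DF)=\infty$.
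\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}
An objective that is bounded below and has a Lipschitz third derivative is a least-squares objective with a Jacobian constant of order $\sqrt{L_T}\Lambda$, and the factor $\Lambda$ in \eqref{eq:Lambda} cannot be improved. The pointwise inequality \eqref{eq:control} is dimension-free, as is the related estimate behind the method of \citet{hezhang2026}. The logarithm arises only when one residual map has to account for this inequality in all directions at once. These results concern the structure of the function class and do not change its oracle complexity.

We leave three questions open. First, the constants in Lemmas~\ref{lem:corners} and~\ref{lem:completion} are far from optimized, so we do not know the sharp coefficient of $\log d$. Second, our hard instance is nonconvex, and convex objectives may admit a dimension-free constant. Third, formula \eqref{eq:F} requires one proximal subproblem and a one-dimensional integral of gradients. It would be useful to know how many second-order oracle calls are needed to evaluate it to a given accuracy.

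\appendix

\section{A trilinear truncation inequality}\label{app:division}
\begin{proof}[Proof of Lemma~\ref{lem:division}]
We may assume $T\ne0$. We first replace the filters by spectral projections. Let $\Pi(r)$ be the orthogonal projection onto the eigenspaces of $B$ with eigenvalues at most $r$. There are independent positive random variables $a_1,a_2,a_3$ with $\Pr(a_i\ge r)=\phi_i(r)$. They satisfy $\bE a_i\le1$ and $\phi_i(tB)=\bE\,\Pi(a_i/t)$. The function
\begin{equation*}
g(t)=T[\Pi(a_1/t)u,\Pi(a_2/t)v,\Pi(a_3/t)w]
\end{equation*}
is bounded by $\|T\|$ and vanishes for $t>a_1/\rho$. By Fubini's theorem, the integral in the lemma equals
\begin{equation*}
\bE\int_0^\infty g(t)\,\mathrm dt=\bE\int_1^2\sum_{n\in\mathbb Z}2^{-n}g(\tau2^{-n})\,\mathrm d\tau.
\end{equation*}
Fix $a_1,a_2,a_3$ and $\tau\in[1,2]$, and write $a=a_1+a_2+a_3$ and $g_n=g(\tau2^{-n})$. Summation by parts gives $\sum_n2^{-n}g_n=2\sum_n2^{-n}(g_n-g_{n-1})$. Since $\bE a\le3$, it suffices to prove
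\begin{equation}\label{eq:goal}
\Big|\sum_n2^{-n}(g_n-g_{n-1})\Big|=\cO\big(a\gamma\log(2N)\big).
\end{equation}

The indices with $2^na\ge\|T\|/\gamma$ contribute at most $4a\gamma$, because $|g_n|\le\|T\|$. Among the other indices, let $n_1<\cdots<n_M$ be those at which one of the three projections $\Pi(2^na_i/\tau)$ differs from its value at $n-1$. Each projection changes at most $d$ times, and each $n_j$ satisfies $\rho\le2^{n_j}a<\|T\|/\gamma$. Hence $M\le N$. For $1\le j\le M$, put
\begin{equation*}
u_j=\Pi(2^{n_j}a_1/\tau)u,\qquad v_j=\Pi(2^{n_j}a_2/\tau)v,\qquad w_j=\Pi(2^{n_j}a_3/\tau)w,
\end{equation*}
and let these vectors be zero for $j\le0$. The increments of each sequence lie in mutually orthogonal spectral subspaces of $B$. What remains of the sum in \eqref{eq:goal} is
\begin{equation}\label{eq:three}
\sum_{j=1}^M2^{-n_j}\big(T[u_j-u_{j-1},v_j,w_j]+T[u_{j-1},v_j-v_{j-1},w_j]+T[u_{j-1},v_{j-1},w_j-w_{j-1}]\big).
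\end{equation}

Consider the first of the three sums. For $I\subseteq\{q,\ldots,M\}$, let
\begin{equation*}
z_I=\sum_{j\in I}2^{-n_j}(u_j-u_{j-1}),\qquad e_I^2=\sum_{j\in I}\|u_j-u_{j-1}\|^2.
\end{equation*}
Orthogonality gives $\|z_I\|\le2^{-n_q}e_I$ and $\|Bz_I\|\le ae_I$. If $\bar v$ and $\bar w$ lie in the range of $\Pi(2^{n_q}a)$, then \eqref{eq:control} yields
\begin{equation}\label{eq:block}
|T[z_I,\bar v,\bar w]|\le3a\gamma\,e_I\|\bar v\|\|\bar w\|.
\end{equation}
For integers $\ell,m\ge0$, set $p=2^{\ell+1}m$, $q=p+2^\ell$, and $I=\{j\le M:q\le j<q+2^\ell\}$. By the binary expansion of $j$, the intervals $(p,q]$ for which $j\in I$ partition $(0,j]$. Telescoping $v_j\otimes w_j$ over this partition shows that the first sum in \eqref{eq:three} equals
\begin{equation*}
\sum_{\ell\ge0}\ \sum_{m:\,q\le M}\big(T[z_I,v_q-v_p,w_q]+T[z_I,v_p,w_q-w_p]\big).
\end{equation*}
For fixed $\ell$, the sets $I$ are disjoint, and so are the intervals $(p,q]$. By \eqref{eq:block} and the Cauchy--Schwarz inequality, the inner sum is bounded in absolute value by
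\begin{equation*}
3a\gamma\sum_me_I\big(\|v_q-v_p\|+\|w_q-w_p\|\big)\le6a\gamma.
\end{equation*}
At most $\log(2N)$ values of $\ell$ occur, so the first sum is at most $6a\gamma\log(2N)$ in absolute value.

About $(v_j)$ and $(w_j)$, this argument used only that they start at zero, have orthogonal increments and norms at most one, and have their $j$th terms in the range of $\Pi(2^{n_j}a)$. The delayed sequences $(u_{j-1})$ and $(v_{j-1})$ share these properties, and \eqref{eq:control} is symmetric in its three arguments. The other two sums in \eqref{eq:three} therefore obey the same bound, which proves \eqref{eq:goal}.
\end{proof}

\end{document}
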